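\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\St}{\mathrm{St}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\conj}{\mathrm{conj}}

\title{Shortest Geodesic Loops on the Stiefel Manifold:\\ A Short Spectral Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stoye, Mataigne, Absil and Zimmermann proved that, for $2\le p\le n-1$ and every
$\beta>0$, the shortest nontrivial geodesic loops on the Stiefel manifold $\St(n,p)$
with the $\beta$-metric of H\"uper et al.\ have length $2\pi\min\{\sqrt{2\beta},1\}$.
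We give a one-page proof that treats all $\beta$ at once and identifies all shortest
loops. It uses one eigenvector and one comparison of singular values. A short estimate
of the sectional curvature for $\beta\le1$ then recovers their results on the
injectivity radius in these dimensions.
\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, geodesic loops, singular values,
injectivity radius.

\noindent\textbf{MSC Classification:} 15A16, 15A18, 15B10, 53C22, 53C30.

\section{Introduction}

The orthonormal $p$-frames in $\mathbb R^n$ form the Stiefel manifold, the natural
domain of many problems with orthogonality constraints~\cite{EAS}. Algorithms on this
manifold often join two points by a geodesic and need to know that no shorter curve
exists. This is guaranteed when the length of the geodesic does not exceed the
injectivity radius. By a theorem of Klingenberg, that radius is governed by conjugate
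points and by the shortest geodesic loops.

H\"uper, Markina and Silva Leite~\cite{HML} introduced a family of metrics, indexed
here by $\beta>0$, that contains the canonical metric ($\beta=\frac12$) and the
Euclidean metric ($\beta=1$). Let $2\le p\le n-1$, and let $\ell_\beta$ be the length of
a shortest nontrivial geodesic loop. The value $\ell_{1/2}=2\pi$ is found
in~\cite{Rent,AM}, and $\ell_1=2\pi$ in~\cite{ZSinj}. Absil and Mataigne~\cite{AM}
bounded $\ell_\beta$ from above by explicit loops. Stoye, Mataigne, Absil and
Zimmermann~\cite{SMAZ} then proved that this bound is exact:
\begin{equation}\label{eq:main}
  \ell_\beta=2\pi\min\{\sqrt{2\beta},1\}\qquad\text{for all }\beta>0 .
\end{equation}

Their proof, the only one known to us, consists of two separate arguments. For
$\beta\le2$, it puts geodesics into the normal form of curves with constant Frenet
curvatures and bounds their acceleration. For $\beta>2$, it describes the logarithms of
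orthogonal matrices, reduces the loop to one with a single rotation angle, and
distinguishes cases according to that angle; one case requires an appendix on
orthosymplectic matrices.\footnote{All comparisons with \cite{SMAZ}, and all statement
numbers from \cite{SMAZ,AM,Ng}, refer to the arXiv versions.}

\paragraph{Contributions.}
We prove \eqref{eq:main} by a single argument, valid for all $\beta>0$
(Theorem~\ref{thm:loops}). A geodesic is generated by a skew-symmetric matrix $X$ with
upper left block $2\beta A$. Multiplying a loop by one dominant eigenvector of $A$ shows
that $\|X\|_2-(2\beta-1)\|A\|_2\ge2\pi$. Comparing the singular values of $X$ with those
of its block turns this into the length bound. Apart from the formula for the geodesics,
only textbook linear algebra is needed. The equality cases list all shortest loops
(Corollary~\ref{cor:equality}).

The argument builds on ideas from~\cite{SMAZ}. The interlacing of singular values is
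used there in Lemma~5.6. A gap of $2\pi$ between singular values is obtained there for
the reduced loops with $\beta>2$, by means of a convex combination of integers
(Lemmata~A.1 and~A.4). That closing a loop restricts its frequencies to multiples of
$2\pi$ is also the basis of the Frenet argument in~\cite{ZSinj,SMAZ}. Our observation
is that a signed form of the gap can be read off directly from one eigenvector, for
every loop and every $\beta$. The reductions, the case analysis and the Frenet argument
all become unnecessary.

We also rederive the bounds of~\cite{SMAZ} on the curvature and the injectivity radius
that accompany \eqref{eq:main} (Theorems~\ref{thm:curv} and~\ref{thm:inj}). This part
starts from Nguyen's curvature formula~\cite{Ng} and the termwise estimates of
Zimmermann and Stoye~\cite{ZScurv}, and replaces the subsequent maximizations by a
convex combination of three numbers.

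\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:loops} contains the whole
proof of \eqref{eq:main}. Sections~\ref{sec:curv} and~\ref{sec:inj}, on which that proof
does not depend, treat the curvature and the injectivity radius.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Stiefel manifold and its geodesics}

Throughout, $2\le p\le n-1$ and $\beta>0$. We write $\St_\beta(n,p)$ for the manifold
$\{U\in\mathbb R^{n\times p}\mid U^\top U=I_p\}$ with the $\beta$-metric. The group
$\mathrm O(n)$ acts on it transitively by isometries, so we work at the point
$E:=[I_p\ \,0]^\top$. There, the tangent vectors and their norms are
\[
  \Delta=\begin{bmatrix}A\\B\end{bmatrix},\quad
  A=-A^\top\in\mathbb R^{p\times p},\quad B\in\mathbb R^{(n-p)\times p},\qquad
  \|\Delta\|_\beta^2=\beta\|A\|_\F^2+\|B\|_\F^2 .
\]
The geodesic with $\gamma(0)=E$ and $\dot\gamma(0)=\Delta$ is
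(\cite{HML}, \cite[eq.~(11)]{ZH})
\begin{equation}\label{eq:geod}
  \gamma(t)=e^{tX}E\,e^{t(1-2\beta)A},\qquad
  X:=\begin{bmatrix}2\beta A&-B^\top\\B&0\end{bmatrix}.
\end{equation}
Its length on $[0,1]$ is $\|\Delta\|_\beta$. We call $\gamma$ a \emph{geodesic loop} if
$\Delta\neq0$ and $\gamma(1)=E$.

\subsection{Singular values}

Let $\|S\|_2=\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ be the singular values of a matrix $S$,
continued by zeros. We use two standard facts~\cite{HJ}.
\begin{itemize}
\item[(S1)] If $S$ is real skew-symmetric, then $\ii\|S\|_2$ is an eigenvalue of $S$,
  and $\sigma_2(S)=\sigma_1(S)$.
\item[(S2)] If $T$ is a submatrix of $S$, then $\sigma_j(T)\le\sigma_j(S)$ for all $j$.
\end{itemize}
The first holds because $S$ is normal and its nonzero eigenvalues come in pairs
$\pm\ii\theta$. The second follows from
$\sigma_j(S)=\min\{\|S-R\|_2\mid\operatorname{rank}R<j\}$.

\section{The $\beta$-length of geodesic loops for all $\beta>0$}\label{sec:loops}

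With a tangent vector $\Delta$ and its matrix $X$ from \eqref{eq:geod} we associate the
two numbers
\[
  a:=\|A\|_2,\qquad d:=\|X\|_2-2\beta a .
\]
Both are nonnegative, the second by (S2).

\subsection{Two spectral estimates}

The first estimate is the only place where the loop condition enters.

\begin{lemma}\label{lem:gap}
If $\gamma$ is a geodesic loop, then $a+d\ge2\pi$.
\end{lemma}

\begin{proof}
Choose a unit vector $v\in\mathbb C^p$ with $Av=\ii av$ and $\Delta v\ne0$. If $a>0$,
any unit eigenvector given by (S1) will do. If $a=0$, take any unit $v$ with $Bv\neq0$.
Put $w:=Ev$ and
\[
  H:=-\ii X-(2\beta-1)a\,I_n .
\]
The matrix $H$ is Hermitian, and \eqref{eq:geod} gives $\gamma(t)v=e^{\ii tH}w$.
Evaluating at $t=1$ and differentiating at $t=0$, we get $e^{\ii H}w=w$ and
$\ii Hw=\Delta v$. In particular,
\[
  Hw\neq0,\qquad w^*Hw=-\ii\,v^*Av=a\ge0 .
\]
Write $w=\sum_jw_j$ with nonzero orthogonal eigenvectors $w_j$ of $H$, say
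$Hw_j=h_jw_j$. Since $e^{\ii H}w=w$, every $h_j$ lies in $2\pi\mathbb Z$. The $h_j$ are
not all zero, and $\sum_jh_j\|w_j\|^2\ge0$. Hence some $h_j$ is positive, and therefore
\[
  2\pi\le\lambda_{\max}(H)\le\|X\|_2-(2\beta-1)a=a+d. \qedhere
\]
\end{proof}

The second estimate holds for every tangent vector.

\begin{lemma}\label{lem:norm}
We have $\|\Delta\|_\beta^2\ge d^2+2\beta(2ad+a^2)$.
\end{lemma}

\begin{proof}
By (S2), all terms of the sum
\[
  2\|B\|_\F^2=\|X\|_\F^2-\|2\beta A\|_\F^2
  =\sum_{j=1}^n\bigl(\sigma_j(X)^2-\sigma_j(2\beta A)^2\bigr)
\]
are nonnegative. By (S1), each of the first two equals $(2\beta a+d)^2-(2\beta a)^2$.
Thus $\|B\|_\F^2\ge d^2+4\beta ad$. Now add $\beta\|A\|_\F^2\ge2\beta a^2$, which also
follows from (S1).
\end{proof}

\subsection{The shortest geodesic loops}

\begin{theorem}[{\cite[Theorems 3.4 and 5.8]{SMAZ}}]\label{thm:loops}
Let $2\le p\le n-1$ and $\beta>0$. The shortest geodesic loops on $\St_\beta(n,p)$ have
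length $\ell_\beta=2\pi\min\{\sqrt{2\beta},1\}$.
\end{theorem}

\begin{proof}
By Lemmata~\ref{lem:norm} and~\ref{lem:gap}, every geodesic loop satisfies
\begin{equation}\label{eq:chain}
  \|\Delta\|_\beta^2\;\ge\;d^2+2\beta(2ad+a^2)\;\ge\;\min\{2\beta,1\}\,(a+d)^2
  \;\ge\;\min\{2\beta,1\}\,(2\pi)^2 .
\end{equation}
The bound is attained by one of the following two loops from~\cite[Section~6]{AM}, where
$e_j$ denotes a standard basis vector. If $B=0$ and
$A=2\pi(e_2e_1^\top-e_1e_2^\top)$, then $\gamma(t)=Ee^{tA}$ is a loop of length
$2\pi\sqrt{2\beta}$. If $A=0$ and $B=2\pi e_1e_1^\top$, then $\gamma(t)=e^{tX}E$ is a
loop of length $2\pi$.
\end{proof}

The same chain of inequalities describes the minimizers. For $\beta>2$, the conclusion
$A=0$ below is \cite[Corollary~5.9]{SMAZ}.

\begin{corollary}\label{cor:equality}
The geodesic \eqref{eq:geod} is a loop of length $\ell_\beta$ if and only if
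\begin{itemize}
\item for $\beta<\frac12$: $B=0$, $\operatorname{rank}A=2$ and $\|A\|_2=2\pi$;
\item for $\beta=\frac12$: $\operatorname{rank}X=2$ and $\|X\|_2=2\pi$;
\item for $\beta>\frac12$: $A=0$, $\operatorname{rank}B=1$ and $\|B\|_2=2\pi$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that equality holds throughout \eqref{eq:chain}, so that $a+d=2\pi$.
For $\beta<\frac12$, the middle equality forces $d=0$. Then $a=2\pi$ and
$\beta\|A\|_\F^2+\|B\|_\F^2=2\beta\|A\|_2^2$, which gives the first case.
For $\beta=\frac12$, we have $\|X\|_2=2\pi$ and
$\|X\|_\F^2=2\|\Delta\|_\beta^2=2\|X\|_2^2$, which gives the second.
For $\beta>\frac12$, the middle equality forces $a=0$. Then
$\|B\|_2=\|X\|_2=2\pi=\|B\|_\F$, which gives the third.

Conversely, $\gamma(t)=Ee^{tA}$ with $e^A=I_p$ in the first case, and
$\gamma(t)=e^{tX}E$ with $e^X=I_n$ in the other two. In each case
$\|\Delta\|_\beta=\ell_\beta$.
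\end{proof}

\section{Upper bounds on the sectional curvature}\label{sec:curv}

Consider an orthonormal pair of tangent vectors at $E$, scaled as
$\Delta_j=\left[\begin{smallmatrix}A_j/\sqrt\beta\\B_j\end{smallmatrix}\right]$,
$j=1,2$. The norms $\alpha_j:=\|A_j\|_\F$ and $\eta_j:=\|B_j\|_\F$ then satisfy
$\alpha_j^2+\eta_j^2=1$. Put
\begin{align*}
  P&:=B_1B_2^\top-B_2B_1^\top, & W&:=B_1^\top B_2-B_2^\top B_1,\\
  M&:=B_1A_2-B_2A_1, & C&:=A_1A_2-A_2A_1 .
\end{align*}
In this notation, the expanded form of Nguyen's formula \cite[Theorem~3.1]{Ng} for the
sectional curvature of the plane spanned by $\Delta_1,\Delta_2$ is
\begin{equation}\label{eq:curv}
  \mathcal K=\frac12\|P\|_\F^2+\frac{2-3\beta}4\|W\|_\F^2+\beta\|M\|_\F^2
  +\frac1{4\beta}\|C\|_\F^2+\frac{4\beta-3}2\operatorname{tr}(C^\top W).
\end{equation}
The numbers
\[
  x:=\eta_1^2\eta_2^2,\qquad y:=\alpha_1^2\alpha_2^2,\qquad
  z:=\alpha_1^2\eta_2^2+\alpha_2^2\eta_1^2
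\]
are nonnegative and satisfy $x+y+z=1$ and $2\sqrt{xy}\le z$. As in~\cite{ZScurv}, we use
the Wu--Chen inequality $\|S^\top T-T^\top S\|_\F^2\le2\|S\|_\F^2\|T\|_\F^2$ for real
matrices of equal size~\cite{WC}, and the inequality
$\|ST-TS\|_\F\le\|S\|_\F\|T\|_\F$ for real skew-symmetric
matrices~\cite[Lemma~2.5]{Ge}. Since also $\|A_j\|_2\le\alpha_j/\sqrt2$ by (S1), we obtain
\begin{equation}\label{eq:terms}
\begin{gathered}
  \|P\|_\F^2\le2x,\qquad\|W\|_\F^2\le2x,\qquad\|C\|_\F^2\le y,\\
  \|M\|_\F^2\le\tfrac12(\alpha_2\eta_1+\alpha_1\eta_2)^2\le z,\qquad
  |\operatorname{tr}(C^\top W)|\le\sqrt{2xy}\le z .
\end{gathered}
\end{equation}

The first bound below is \cite[Theorem~6.1]{SMAZ}; outside the interval
$(\frac23,\frac1{\sqrt2})$ it goes back to~\cite{ZScurv}. The second takes the place of
\cite[Appendix~B]{SMAZ}. It is weaker than the bound given there when
$\frac12<\beta<\frac23$, but suffices for the injectivity radius.

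\begin{theorem}\label{thm:curv}
Let $2\le p\le n-1$ and $0<\beta\le1$. The sectional curvature of $\St_\beta(n,p)$ is at
most
\[
  K_\beta:=\max\Bigl\{1,\ \frac{4-3\beta}2,\ \frac1{4\beta}\Bigr\}.
\]
If $p=n-1$, it is also at most $\kappa_\beta:=\max\{1,\frac1{2\beta}\}$.
\end{theorem}

\begin{proof}
Let first $\beta\le\frac34$. Inserting \eqref{eq:terms} into \eqref{eq:curv} gives
\[
  \mathcal K\le\frac12\|P\|_\F^2+\max\Bigl\{0,\frac{2-3\beta}2\Bigr\}\,x
  +\frac1{4\beta}\,y+\Bigl(\frac32-\beta\Bigr)z .
\]
As $\frac12\|P\|_\F^2\le x$ and $\frac32-\beta\le\frac{4-3\beta}2$, the right-hand side
is at most $K_\beta(x+y+z)=K_\beta$. If $p=n-1$, then $P$ is a skew-symmetric
$1\times1$ matrix and vanishes. The three remaining coefficients are at most
$\kappa_\beta$. For the last one, this is clear if $\beta\ge\frac12$, and otherwise it
follows from $2\beta(\frac32-\beta)=1-(1-\beta)(1-2\beta)\le1$.

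Let now $\frac34\le\beta\le1$. Using
$2\operatorname{tr}(C^\top W)\le\|C\|_\F^2+\|W\|_\F^2$ in \eqref{eq:curv}, we get
\[
  \mathcal K\le x+\frac{\beta-1}4\|W\|_\F^2
  +\Bigl(\frac1{4\beta}+\frac{4\beta-3}4\Bigr)y+\beta z\le x+y+z=1. \qedhere
\]
\end{proof}

\section{Consequences for the injectivity radius}\label{sec:inj}

Let $\inj$ and $\conj$ be the injectivity radius and the conjugate radius of
$\St_\beta(n,p)$. Klingenberg's theorem and curvature comparison
\cite[Chap.~III]{Sakai} give
\begin{equation}\label{eq:kling}
  \inj=\min\{\ell_\beta/2,\ \conj\},\qquad\conj\ge\pi/\sqrt K,
\end{equation}
where $K>0$ is any upper bound on the sectional curvature. For $p\le n-2$, Absil and
Mataigne \cite[Theorem~5.1]{AM} showed that $\conj\le\sqrt2\,t_\beta^{\mathrm r}$, where
$t_\beta^{\mathrm r}$ is the smallest positive zero of
$\frac{\sin t}t+\frac{1-\beta}\beta\cos t$.

\begin{theorem}[{\cite[Theorems 7.2 and 7.3]{SMAZ}}]\label{thm:inj}
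Let $2\le p\le n-1$. Then $\inj\le\pi\min\{\sqrt{2\beta},1\}$ for all $\beta>0$.
Equality holds if $\beta\in(0,\frac13]\cup[\frac23,1]$, and also if $p=n-1$ and
$\beta\in(0,1]$. If $p\le n-2$ and $\beta\in(\frac13,\frac23)$, then
\[
  \pi/\sqrt{K_\beta}\;\le\;\inj\;\le\;\min\{\ell_\beta/2,\ \sqrt2\,t_\beta^{\mathrm r}\}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:loops} says that $\ell_\beta/2=\pi/\sqrt{\kappa_\beta}$. By
\eqref{eq:kling}, this number bounds $\inj$ from above, with equality whenever the
sectional curvature is at most $\kappa_\beta$. Theorem~\ref{thm:curv} thus settles the
case $p=n-1$. The identity
\[
  \frac1{2\beta}-\frac{4-3\beta}2=\frac{(1-\beta)(1-3\beta)}{2\beta}
\]
shows that $K_\beta\le\kappa_\beta$ on $(0,\frac13]$, and $K_\beta=\kappa_\beta=1$ on
$[\frac23,1]$. On $(\frac13,\frac23)$ we have $K_\beta>\kappa_\beta$ by the same
identity. The last assertion therefore follows from \eqref{eq:kling} and
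$\conj\le\sqrt2\,t_\beta^{\mathrm r}$.
\end{proof}

\begin{remark}
For $\beta>2$, the shortest loops do not determine the injectivity radius. Take $B=0$
and $A=\frac\pi\beta(e_2e_1^\top-e_1e_2^\top)$, and vary $B$ in the direction
$B'=e_1e_1^\top$. The derivative of $e^X$ in a direction $X'$ is
$\int_0^1e^{(1-s)X}X'e^{sX}\,\mathrm ds$, so the derivative of $\gamma(1)$ is
\[
  \begin{bmatrix}0\\ B'\int_0^1e^{2\beta sA}\,\mathrm ds\end{bmatrix}e^{(1-2\beta)A}.
\]
This vanishes, because the first row of $e^{2\beta sA}$ is
$(\cos2\pi s,-\sin2\pi s,0,\dots,0)$. Hence $\gamma(1)$ is conjugate to $E$, and
\[
  \inj\le\|\Delta\|_\beta=\pi\sqrt{2/\beta}<\pi\qquad(\beta>2).
\]
The conjecture of~\cite{AM} that $\inj=\pi$ for $\beta>1$, in the form recalled
in~\cite[Section~7.2]{SMAZ}, must therefore be restricted to $\beta\le2$. Conjugate
points of this kind are familiar from Berger spheres and from axisymmetric metrics on
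$\mathrm{SO}(3)\cong\St(3,2)$; see~\cite{PS}.
\end{remark}

\end{document}
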